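\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\Sat}{Sat}

\title{Order-$n$ statistical bygone-state opacity of\\ labeled stochastic automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
An agent who watches a finite stochastic automaton may become certain of a past state in the limit, although no finite observation excludes the other states. We study nested certainty of this kind for $n$ agents who know the transition probabilities and one another's labeling functions. For $\omega$-regular properties, we prove that limit certainty of every order almost surely coincides with ordinary knowledge in one Kripke structure on the fair runs. The probabilities enter this structure only through the pairs of states that each agent can distinguish statistically. For rational probabilities, we decide in polynomial time whether a fixed positive certainty formula over reachability of closed sets holds almost surely. We also prove that verifying order-$n$ statistical bygone-state opacity is $\PSPACE$-complete for every fixed $n$. These are the bounds previously known for one agent. Finally, a given labeled automaton is opaque either for all positive transition probabilities or only on a proper algebraic subset of them.

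\tableofcontents

\section{Introduction}

We consider a finite stochastic automaton $G$ watched by agents $A_1,\dots,A_n$, where $A_i$ sees the events through a labeling function $\ell_i$. The automaton, its probabilities and the labeling functions are public. For two agents and automata without probabilities, Zhang \cite{Z26} introduced \emph{order-$2$ bygone-state opacity}, which forbids $A_2$ to know that $A_1$ has identified a past state, and verified it in doubly exponential time.

A question about a bygone state differs from a question about the current state in that it stays fixed while the evidence grows without bound. Suppose that $G$ picks one of two coins with different biases and tosses it forever. No observation excludes either coin, so $G$ is opaque in the sense of \cite{Z26}. Yet an agent who counts heads identifies the coin, and the other agents know this. We therefore call an agent \emph{certain} of a property if the posterior probability of the property tends to $1$. We call $G$ \emph{order-$n$ statistically bygone-state opaque} if the following has probability zero: $A_n$ is certain that $A_{n-1}$ is certain that \dots\ $A_1$ is certain of the state at a given past time.

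It is not evident that such inference has a finite description. Posteriors take infinitely many values, and two states may be statistically distinguishable although no $\omega$-regular set of label sequences separates them \cite{CK14}. The total variation distance between the label distributions of two states can be irrational \cite{CK14}, and comparing it with a threshold is undecidable \cite{K18}.

We prove three results. The complexity statements assume that any probabilities in the input are rational.
\begin{enumerate}[(1)]
\item \emph{Statistical certainty is Kripke knowledge} (Theorem~\ref{thm:kripke}). Declare two fair runs equivalent for $A_i$ if they have the same labels and never reach, after equally many labels, two states that $A_i$ can distinguish statistically. On $\omega$-regular properties, these relations give the correct meaning of certainty at all orders simultaneously. In particular, all finite-order estimates have computable rational distributions.
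\item \emph{Positive nesting costs no further exponential} (Theorem~\ref{thm:main}). Fix a formula built by conjunction, disjunction and certainty from statements of the form ``the run enters the closed set $F$''. Whether it holds almost surely is decidable in polynomial time. For every fixed $n$, verifying order-$n$ statistical bygone-state opacity is $\PSPACE$-complete.
\item \emph{Opacity holds for all probabilities or for almost none} (Theorem~\ref{thm:generic}). For a given labeled automaton, the positive transition probabilities that make it opaque form an algebraic set. For fixed $n$, deciding whether this set contains all of them is $\PSPACE$-complete.
\end{enumerate}

The closest earlier results concern one observer. Chen and Kiefer \cite{CK14} decide by linear programming whether two labeled Markov chains are distinguishable; this was applied to diagnosis in \cite{BHL16}. Darwin and Kiefer \cite[Theorem~17 and Lemma~19]{DK22} compute the probability that a likelihood ratio has a positive limit, using the product of the chain with a powerset automaton. They show that deciding whether this probability is $1$ is $\PSPACE$-complete. Our one-agent Lemmas~\ref{lem:core} and~\ref{lem:cover} adapt, respectively, the zero--one argument of \cite{DK22} and the compactness argument of \cite{CK14}. Repeating a powerset construction for each agent would cost a tower of exponentials. We avoid the tower by constructing tests that remain sound when the information from different runs is pooled. The algorithm of \cite{CK14} pools information in this way at the first level.

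Without probabilities, high-order estimation is studied in \cite{CYLG22,CMLY24,ZHGS24}. Model checking nested knowledge with perfect recall is non-elementary in general \cite{BMM24}, while positive formulas are much easier for synchronous agents \cite{CL10}. Result~(2) gives a statistical counterpart of the latter fact and allows unobservable events.

\section{Preliminaries}

\subsection{Notation}

For an alphabet $\Sigma$, the sets of finite and infinite words are $\Sigma^*$ and $\Sigma^\omega$, and $\epsilon$ is the empty word. For $B\subset\Sigma^\omega$ and $w\in\Sigma^*$, put $w^{-1}B=\{y\mid wy\in B\}$. Vectors are rows, except for the all-ones column $\one$. We abbreviate ``almost surely'' to a.s. The word \emph{event} is reserved for the letters of an automaton, and a measurable set of infinite runs is called a \emph{property}.

\medskip
\noindent\textbf{Symbols} defined below:

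\noindent
\begin{tabular}{ll}
\hline
$\mu_x$ & distribution of the label sequence from state $x$\\
$x\frown_i y$ & states $x,y$ are confusable for $A_i$\\
$\Omega$ & set of fair initial runs\\
$\omega\approx_i\omega'$ & runs $\omega,\omega'$ are statistically equivalent for $A_i$\\
$K_iW$, $\Diamond_iW$ & the limit posterior of $W$ for $A_i$ is $1$, resp.\ positive\\
$G^\#$ & automaton $G$ with one marked time instant\\
$Z_k$, $D_k$ & order-$k$ estimate and order-$k$ disclosure\\
\hline
\end{tabular}

\subsection{Labeled stochastic automata}

\begin{definition}
A \emph{stochastic automaton} consists of a finite-state automaton $G=(Q,E,\delta,Q_0)$ with $\delta\subset Q\times E\times Q$, an initial distribution with support $Q_0$, and a map $p:\delta\to(0,1]$ that sums to $1$ over the transitions leaving each state.
\end{definition}

A \emph{run} is a finite or infinite word $x_0e_1x_1e_2\cdots$ formed by consecutive transitions. It is \emph{initial} if $x_0\in Q_0$. The last state of a finite run $\sigma$ is $\last\sigma$. We write $\Pb$ for the distribution of the infinite initial run and $\Pb_x$ for that of the run from $x$. For a finite initial run $\rho$, let $[\rho]$ be the set of its infinite extensions, so that $\Pb([\rho])>0$. For a set $R$ of such runs, let $[R]=\bigcup_{\rho\in R}[\rho]$.

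Agent $A_i$ has a labeling function $\ell_i:E\to\Sigma_i\cup\{\epsilon\}$, extended to runs by concatenating the labels of the events. A transition is \emph{observable} if its label is not $\epsilon$. The label sequence of the random run is $Y^i=Y^i_1Y^i_2\cdots$. Different agents may have the same labeling function. We omit the index $i$ when one agent is fixed. In algorithmic statements the probabilities are rationals in binary, and $\|G\|$ is the size of the whole input.

We assume that, for each agent, an observable transition is reachable from every state, so that $Y^i$ is a.s.\ infinite. This can always be arranged by giving a fresh label to the transitions that leave the offending states, renaming events if necessary. Almost surely, that change only pads finite label sequences.

Fix an agent. Let $M(a)(x,y)$ be the probability that, from $x$, the first observable transition has label $a$ and ends in $y$. If $P_a$ is the one-step matrix of the transitions with label $a$, then
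\begin{equation}\label{eq:M}
M(a)=(I-P_\epsilon)^{-1}P_a .
\end{equation}
Extend $M$ multiplicatively to words. For $V\subset Q$, put
\[
V\cdot w=\{y\mid M(w)(x,y)>0\text{ for some }x\in V\}.
\]
Let $\mu_x$ be the distribution of $Y$ under $\Pb_x$. For a vector $\xi\ge0$, put $\mu_\xi=\sum_x\xi(x)\mu_x$, so that $\mu_\xi(w\Sigma^\omega)=\xi M(w)\one$.

\begin{definition}
States $x$ and $y$ are \emph{confusable}, written $x\frown y$, if $\mu_x$ and $\mu_y$ are not mutually singular. Equivalently, $\sup_B|\mu_x(B)-\mu_y(B)|<1$.
\end{definition}

\begin{fact}[see \cite{CK14}]\label{fact:lin}
A basis of the span of the vectors $M(w)\one$ is computable in polynomial time, and $\mu_\xi=\mu_\zeta$ if and only if $\xi-\zeta$ annihilates this span. The relation $\frown$ is computable in polynomial time.
\end{fact}

Words of length less than $|Q|$ generate the span, because its dimension grows with the allowed length until it stabilizes.

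\subsection{Fair runs and regular properties}

An infinite run is \emph{fair} if it enters a bottom strongly connected component of $G$ and contains every finite run of that component infinitely often. Let $\Omega$ be the set of fair initial runs. It does not depend on $p$, it has probability $1$, and its members have infinite label sequences. A property is \emph{regular} if it is the intersection of $\Omega$ with an $\omega$-regular set of runs. Regular properties are closed under Boolean operations within $\Omega$. The following is a form of a known connection between fairness and probability \cite{VV06}.

\begin{fact}\label{fact:fair}
Every regular property $W$ has the form $\Omega\cap[R]$ for an effectively given regular language $R$ of finite initial runs. For rational probabilities, $\Pb(W)$ is a computable rational. Two regular properties that agree a.s.\ are equal.
\end{fact}

\begin{proof}
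Take the product of $G$ with a complete deterministic Muller automaton for $W$ \cite{M66}. Let $x$ belong to a bottom component of $G$. From each product state above $x$, some cycle of $G$ at $x$ leads into a bottom component of the product and visits all its states. Treating the product states above $x$ one after another and concatenating, we obtain one cycle that does this from all of them.

A fair run that visits $x$ contains this cycle infinitely often. Hence the product states that it visits infinitely often form exactly one bottom component. Let $R$ consist of the finite initial runs leading into accepting bottom components. Then $W=\Omega\cap[R]$, and $\Pb(W)$ is a reachability probability in a finite Markov chain. In particular, a nonempty regular property has positive probability. Apply this to a symmetric difference to get the last assertion.
\end{proof}

\section{Order-\texorpdfstring{$n$}{n} statistical bygone-state opacity}

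\subsection{Formulation}

The posterior $\Pb(W\mid Y^i_1\cdots Y^i_k)$ of a property $W$ tends to $\Pb(W\mid Y^i)$, both a.s.\ and in $L^1$. Define, up to null sets,
\[
K_iW=\{\Pb(W\mid Y^i)=1\},\qquad \Diamond_iW=\{\Pb(W\mid Y^i)>0\}.
\]
Then $K_iW=(\Diamond_iW^c)^c$ and $\Diamond_i\Diamond_iW=\Diamond_iW$, and $\Diamond_i$ commutes with countable unions.

In \cite{Z26}, a past time is specified by cutting a run in two, and each agent knows where the cut falls in its own label sequence. We represent the cut by a new event $\#$, which all agents observe as a new label $\#$. The \emph{marked automaton} $G^\#$ has states $Q\cup(Q\times Q)$ and the initial distribution of $G$. In a state $x\in Q$, with probability $1/2$ it takes a step of $G$, and otherwise it moves by $\#$ to $(x,x)$. In a state $(z,x)$, it takes a step of $G$ in the second component and keeps $z$. Every fair run of $G^\#$ contains one mark. Let $Z_0$ be the state $z$ stored there.

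\begin{definition}\label{def:opacity}
On the runs of $G^\#$, the \emph{order-$k$ statistical bygone-state estimate} is
\[
Z_k=\{z\mid \Pb(Z_{k-1}=z\mid Y^k)>0\},\qquad k=1,\dots,n.
\]
The \emph{disclosure} properties are $D_1=\{|Z_1|=1\}$ and $D_k=K_kD_{k-1}$. The automaton $G$ is \emph{order-$n$ statistically bygone-state opaque} with respect to $A_1,\dots,A_n$ if $\Pb(D_n)=0$.
\end{definition}

Thus $Z_1\subset Q$, $Z_2\subset 2^Q$, and $D_2$ says that all members of $Z_2$ are singletons. Each time instant is marked with positive probability, so the definition protects all past times.

We first check that the definition describes what happens after long finite observations. For $0<q<1$, put
\[
B_i^{q,k}W=\{\Pb(W\mid Y_1^i\cdots Y_k^i)\ge q\},\qquad
D_n^{q,k}=B_n^{q,k}\cdots B_2^{q,k}\bigcup_{z\in Q}B_1^{q,k}\{Z_0=z\}.
\]
This is disclosure with confidence $q$ when each agent uses $k$ labels.

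\begin{proposition}
$\lim_{q\uparrow1}\limsup_{k\to\infty}\Pb(D_n\mathbin{\triangle}D_n^{q,k})=0$.
\end{proposition}

\begin{proof}
Say that a family $W^{q,k}$ approximates $W$ if $\lim_k\Pb(W\setminus W^{q,k})=0$ for every $q$, and $\lim_q\limsup_k\Pb(W^{q,k}\setminus W)=0$. Finite unions preserve approximation, and $D_1=\bigcup_zK_1\{Z_0=z\}$. So it suffices to show that $B^{q,k}W^{q,k}$ then approximates $KW$.

Put $h=\Pb(W\mid Y)$ and $r=\Pb(W^{q,k}\mid Y_1\cdots Y_k)$. As $k\to\infty$,
\[
\Ex(h-r)^+\le\Pb(W\setminus W^{q,k})+o(1),\qquad
\Ex(r-h)^+\le\Pb(W^{q,k}\setminus W)+o(1).
\]
The first bound gives $\Pb(h=1,\ r<q)\to0$. If $\gamma>0$ and $q\ge1-\gamma$, then
\[
\Pb(h<1,\ r\ge q)\le\Pb(1-2\gamma<h<1)+\Ex(r-h)^+/\gamma .
\]
Let $k\to\infty$, then $q\uparrow1$, then $\gamma\downarrow0$.
\end{proof}

\begin{remark}
The notion of \cite{Z26} is the case of automata that stop publicly. Add to each state $x$ a transition to a new sink $\bar x$, and give these transitions and the sink loops a new label seen by both agents. Whatever the probabilities, countably many marked runs, each of positive probability, then carry all the mass. Hence $Z_1$ and $Z_2$ are the set-valued estimates of \cite{Z26}. A mark after the stop gives a copy of the estimates for a mark just before it.
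\end{remark}

\subsection{Verification}

We proceed in four steps. Step~1 replaces conditional probabilities by relations between runs. Step~2 gives linear certificates for one agent. Step~3 propagates them through concurrent compositions, and Step~4 derives the algorithms. Except where $Z_k$ or $D_k$ occurs, the automaton is arbitrary; in particular it may be $G^\#$.

\subsubsection{Step 1}

Fix an agent. Let $X_0(\omega)$ be the first state of a run $\omega$, and let $X_k(\omega)$ be the state just after its $k$th observable transition.

\begin{definition}
Two initial runs with infinite label sequences are \emph{statistically equivalent}, written $\omega\approx\omega'$, if $\ell(\omega)=\ell(\omega')$ and $X_k(\omega)\frown X_k(\omega')$ for all $k\ge0$.
\end{definition}

For a set $R$ of finite initial runs, put
\[
\langle R\rangle=\{\omega\in\Omega\mid \omega\approx\omega'\text{ for some }\omega'\in[R]\},
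\]
and write $\langle\rho\rangle$ for $\langle\{\rho\}\rangle$. Here $\omega'$ need not be fair.

\begin{lemma}\label{lem:core}
If $R$ is a regular language, then $\langle R\rangle$ is a regular property, computable from $R$ and $\frown$, and $\langle R\rangle=\Diamond[R]$ a.s.
\end{lemma}

\begin{proof}
A B\"uchi automaton reading $\omega$ guesses the initial state of $\omega'$. At each observable transition, it guesses the segment of $\omega'$ up to the matching label. It stores the last state of $\omega'$, the state of an automaton for $R$, and whether a prefix in $R$ has been seen. It checks confusability at the start and at each label, and its accepting states are those in which such a prefix has been seen. This proves regularity.

Both sides of the claimed equality commute with countable unions, so let $R=\{\rho\}$.

\emph{The inclusion $\Diamond[\rho]\subset\langle\rho\rangle$.} Draw $\omega$ from $\Pb$, and then draw $\omega'$ from the conditional distribution of the run given $Y=\ell(\omega)$. Both runs have distribution $\Pb$, and a.s.\ they have the same label sequence. Suppose $x\not\frown y$, and choose $B$ with $\mu_x(B)=1$ and $\mu_y(B)=0$. By the strong Markov property, a.s.
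\[
X_k(\omega)=x\ \Rightarrow\ Y_{k+1}Y_{k+2}\cdots\in B,\qquad
X_k(\omega')=y\ \Rightarrow\ Y_{k+1}Y_{k+2}\cdots\notin B.
\]
So the two premises a.s.\ do not hold together. Taking all $k,x,y$, we get $\omega\approx\omega'$ a.s. For almost every $\omega\in\Diamond[\rho]$, the second run lies in $[\rho]$ with positive conditional probability. Hence $\omega\in\langle\rho\rangle$.

\emph{The inclusion $\langle\rho\rangle\subset\Diamond[\rho]$.} Choose $c>0$ such that $|\mu_x(B)-\mu_y(B)|\le1-c$ for all confusable $x,y$ and all $B$. Now let $B$ be the set of label sequences on which $\Pb([\rho]\mid Y)$ vanishes, so that $\Pb([\rho]\cap\{Y\in B\})=0$.

Let $\omega\approx\omega'\in[\rho]$ and $k>|\ell(\rho)|$. Cut $\omega$ and $\omega'$ after their $k$th observable transitions. We obtain prefixes $\sigma$ and $\rho'$ with the same label word $w$ and with confusable last states $x$ and $y$. Since $\rho'$ extends $\rho$, we have $\mu_y(w^{-1}B)=0$. Therefore
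\[
\Pb(Y\notin B\mid[\sigma])=1-\mu_x(w^{-1}B)\ge c.
\]
This holds for infinitely many prefixes $\sigma$ of $\omega$. By L\'evy's zero--one law, these conditional probabilities tend a.s.\ to the indicator of $\{Y\notin B\}=\Diamond[\rho]$. The inclusion follows.
\end{proof}

To use the same relations at every order, we need fair witnesses; see Example~\ref{ex:fair}. For $W\subset\Omega$, put
\[
\Sat_iW=\{\omega\in\Omega\mid\omega\approx_i\omega'\text{ for some }\omega'\in W\}.
\]

\begin{theorem}\label{thm:kripke}
Consider a stochastic automaton and agents $A_1,\dots,A_n$.
\begin{enumerate}[(i)]
\item For every regular $W$, the property $\Sat_iW$ is regular, is computable from $W$ and $\frown_i$, and equals $\Diamond_iW$ a.s.
\item Each $\approx_i$ is an equivalence relation on $\Omega$.
\item Every expression built from regular properties by Boolean operations and the operators $K_i$ agrees a.s.\ with its interpretation in the Kripke structure $(\Omega,\approx_1,\dots,\approx_n)$. That interpretation is regular.
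\item On $G^\#$, the recursion
\[
Z_k(\omega)=\{Z_{k-1}(\omega')\mid\omega'\in\Omega,\ \omega'\approx_k\omega\}
\]
defines versions of the estimates of Definition~\ref{def:opacity} with regular level sets.
\end{enumerate}
For rational probabilities, the probabilities of the expressions in (iii) and the distributions of the $Z_k$ are rational and computable.
\end{theorem}

\begin{proof}
(i) Write $W=\Omega\cap[R]$ as in Fact~\ref{fact:fair}. By Lemma~\ref{lem:core}, it suffices to prove $\Sat W=\langle R\rangle$. The inclusion $\subset$ is immediate.

Let $\omega\in\langle R\rangle$, and choose $\rho_0\in R$ with $\omega\in\langle\rho_0\rangle$. Suppose that $\rho_{j-1}$ has been chosen with $\omega\in\langle\rho_{j-1}\rangle$. Let $R_j$ be the set of extensions of $\rho_{j-1}$ whose added part ends in a bottom component of the automaton and contains every run of length $j$ of that component. This is a regular language, and $[R_j]=[\rho_{j-1}]$ a.s. By Lemma~\ref{lem:core}, the regular properties $\langle R_j\rangle$ and $\langle\rho_{j-1}\rangle$ agree a.s. By Fact~\ref{fact:fair}, they are equal. So we can choose $\rho_j\in R_j$ with $\omega\in\langle\rho_j\rangle$.

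The limit $\omega'$ of the runs $\rho_j$ is fair and extends $\rho_0$, so $\omega'\in W$. Each prefix of $\omega'$ is a prefix of a run statistically equivalent to $\omega$. Hence $\omega\approx\omega'$.

(ii) Reflexivity and symmetry are clear. Let $\omega\approx\omega'\approx\omega''$ be fair, let $\rho$ be a prefix of $\omega''$, and put $W=\Omega\cap[\rho]$. Then $\omega\in\Sat\Sat W$. By (i), $\Diamond\Diamond W=\Diamond W$, and Fact~\ref{fact:fair}, we have $\Sat\Sat W=\Sat W$. So $\omega$ is equivalent to some extension of $\rho$. As $\rho$ is arbitrary, $\omega\approx\omega''$.

Items (iii) and (iv) follow from (i) by induction, using $K_iW=(\Diamond_iW^c)^c$ and $\{z\in Z_k\}=\Diamond_k\{Z_{k-1}=z\}$. The last assertion follows from Facts~\ref{fact:lin} and~\ref{fact:fair}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:kripke} already decides opacity at every order, but it determinizes once per agent. The next steps need only one determinization in total.
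\end{remark}

\subsubsection{Step 2}

Again fix one agent.

\begin{definition}
A set $V\subset Q$ \emph{covers} a state $x$ if there are vectors $\xi,\zeta\ge0$ such that $\mu_\xi=\mu_\zeta$, $\supp\zeta\subset V$, and $x$ is reachable from $\supp\xi$ by a possibly empty unobservable run.
\end{definition}

\begin{lemma}\label{lem:cover}
Covering is monotone in $V$ and decidable in polynomial time. Moreover:
\begin{enumerate}[(i)]
\item If $V$ covers $x$ and $\mu_y(B)=0$ for all $y\in V$, then $\mu_x(B)=0$.
\item If $V$ covers $x$ and $(x,e,x')\in\delta$, then $V\cdot\ell(e)$ covers $x'$.
\item Let $\rho$ be a finite initial run. Almost every run in $\Diamond[\rho]$ has a prefix $\sigma$ whose last state is covered by
\[
\{\last\rho'\mid\rho'\text{ extends }\rho,\ \ell(\rho')=\ell(\sigma)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is clear. After scaling, the condition on $x$ says that $\xi$ has mass at least $1$ on the states from which $x$ is unobservably reachable. By Fact~\ref{fact:lin}, covering is therefore the feasibility of a linear program of polynomial size.

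(i) We have $\mu_\xi(B)=\mu_\zeta(B)=0$, and $\mu_\xi$ dominates a positive multiple of $\mu_x$.

(ii) Use the vectors $\xi M(\ell(e))$ and $\zeta M(\ell(e))$, where $M(\epsilon)=I$.

(iii) Let $\Fc_k$ be generated by $Y_1,\dots,Y_k$. For $k>|\ell(\rho)|$, put
\[
h_k=\Pb([\rho]\mid\Fc_k),\quad
\xi_k(y)=\Pb(X_k=y\mid\Fc_k),\quad
\zeta_k(y)=\Pb([\rho],X_k=y\mid\Fc_k).
\]
The bounded martingale $h_k$ tends a.s.\ to $h=\Pb([\rho]\mid Y)$. Membership in $[\rho]$ is determined by the run up to its $k$th observable transition. So, for a word $w$ of length $j$,
\[
(\zeta_k-h_k\xi_k)M(w)\one
=\Ex\big[(h_{k+j}-h_k)\,1_{\{Y_{k+1}\cdots Y_{k+j}=w\}}\ \big|\ \Fc_k\big].
\]
Orthogonality of martingale increments gives $\sum_k\Ex(h_{k+j}-h_k)^2\le j$. By Jensen's inequality, the squares of the left-hand sides are thus a.s.\ summable in $k$. Hence, a.s.,
\begin{equation}\label{eq:merge}
(\zeta_k-h_k\xi_k)M(w)\one\longrightarrow0\quad\text{for every }w.
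\end{equation}
Also $\Pb(\xi_k(X_k)<\gamma)\le|Q|\gamma$ for all $k$ and all $\gamma>0$. By Fatou's lemma, $\limsup_k\xi_k(X_k)>0$ a.s.

Fix a run with these properties and with $h>0$. Choose a subsequence along which $X_k$ is a constant $x$, $\xi_k\to\xi$ with $\xi(x)>0$, and $\zeta_k\to\zeta$. By \eqref{eq:merge}, $\mu_{h\xi}=\mu_\zeta$, so $\supp\zeta$ covers $x$. For large $k$ in the subsequence, $\supp\zeta\subset\supp\zeta_k$. Let $\sigma$ be the prefix ending with the $k$th observable transition. Then $\supp\zeta_k$ is contained in the set in (iii).
\end{proof}

\subsubsection{Step 3}

An \emph{automaton over $G$} is a finite nondeterministic automaton $\Nc$ whose nodes are partitioned into sets $U_x$, $x\in Q$. Its initial nodes lie in the sets $U_x$ with $x\in Q_0$. It reads transitions of $G$, and a move on $\tau=(x,e,x')$ leads from $U_x$ to $U_{x'}$. Write $S\cdot\tau$ for the set of successors of $S\subset U_x$, and similarly for finite runs in place of $\tau$. For a finite initial run $\sigma$, let $\Nc(\sigma)\subset U_{\last\sigma}$ be the set of nodes reached from the initial nodes along $\sigma$.

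\begin{definition}\label{def:cert}
A \emph{certifier} of a property $W$ is an automaton $\Nc$ over $G$ together with a test $\Ts(x,S)$, for $S\subset U_x$, that satisfies the following conditions.
\begin{enumerate}[(a)]
\item \emph{Monotonicity and persistence.} If $\Ts(x,S)$ holds, then $\Ts(x,S')$ holds for $S\subset S'\subset U_x$, and $\Ts(x',S\cdot\tau)$ holds for every transition $\tau$ from $x$ to $x'$.
\item \emph{Completeness.} Almost every run in $W$ has a prefix $\sigma$ with $\Ts(\last\sigma,\Nc(\sigma))$.
\item \emph{Pooled soundness.} Let $J$ be a finite set of finite initial runs ending in $x$ such that $\Ts(x,\bigcup_{\sigma\in J}\Nc(\sigma))$ holds. Then, for $\Pb_x$-almost every continuation $\eta$, some $\sigma\in J$ satisfies $\sigma\eta\in W$.
\end{enumerate}
\end{definition}

These conditions are unaffected by changing $W$ on a null set. By (b), and by (c) for singletons $J$, the property $W$ a.s.\ consists of the runs with a prefix that passes the test. The full strength of (c) lets the next agent keep one union of node sets, where a high-order observer would keep a set of node sets.

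Call $F\subset Q$ \emph{closed} if no transition leaves it. An \emph{atom} is the property of entering a given closed set.

\begin{theorem}\label{thm:cert}
Every atom has a certifier with $|Q|$ nodes. If $W_1$ and $W_2$ have certifiers with $s_1$ and $s_2$ nodes, then $W_1\cup W_2$, $W_1\cap W_2$ and $\Diamond_iW_1$ have certifiers with at most
\[
s_1+s_2,\qquad s_1s_2,\qquad |Q|s_1
\]
nodes, respectively. Their automata are constructed in polynomial time. Their tests are evaluated in polynomial time with at most $2$, $s_1+1$ and $|Q|$ calls to the given tests, respectively.
\end{theorem}

\begin{proof}
For an atom with closed set $F$, take $G$ itself, and let $\Ts(x,S)$ mean that $x\in F$ and $S\ne\emptyset$. For a union, take the disjoint union of the automata and the disjunction of the tests. Conditions (a)--(c) are immediate in both cases.

\emph{Intersection.} Let $(\Nc_1,\Ts_1)$ and $(\Nc_2,\Ts_2)$ be the given certifiers. Take their product over $G$, so that $\Nc(\sigma)=\Nc_1(\sigma)\times\Nc_2(\sigma)$. For a set $S$ of pairs of nodes above $x$, define
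\[
S_u=\{v\mid(u,v)\in S\},\qquad S^*=\{u\mid\Ts_2(x,S_u)\},\qquad \Ts(x,S)=\Ts_1(x,S^*).
\]
This test is monotone. If $u\in S^*$ moves to $u'$ on $\tau$, then $S_u\cdot\tau\subset(S\cdot\tau)_{u'}$. Hence $S^*\cdot\tau\subset(S\cdot\tau)^*$, which gives persistence. By persistence of the given tests, almost every run in $W_1\cap W_2$ has a prefix passing both. That prefix passes $\Ts$, so (b) holds.

For (c), let $S=\bigcup_{\sigma\in J}\Nc(\sigma)$ pass $\Ts$. Since $J$ has finitely many subsets, almost every $\eta$ satisfies the conclusion of (c) for each given certifier and each subset of $J$ that passes its test. Fix such an $\eta$. For $u\in S^*$, the family $J_u=\{\sigma\in J\mid u\in\Nc_1(\sigma)\}$ satisfies $\bigcup_{\sigma\in J_u}\Nc_2(\sigma)=S_u$. So there is $\sigma_u\in J_u$ with $\sigma_u\eta\in W_2$. The union of the sets $\Nc_1(\sigma_u)$ contains $S^*$ and therefore passes $\Ts_1$. Hence one of the runs $\sigma_u\eta$ also belongs to $W_1$.

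\emph{The operator $\Diamond$.} Let $(\Nc,\Ts)$ certify $W$, and let $\ell$ be the agent's labeling function. We take the concurrent composition \cite{ZG20} of $G$ and $\Nc$, absorbing the unobservable moves of $\Nc$. Explicitly, the nodes of $\Nc'$ above $x$ are the pairs $(x,u)$, where $u$ is any node of $\Nc$. Such a pair is initial if $x\in Q_0$ and $u$ is reachable from an initial node by unobservable transitions. On $(x,e,x')$, it moves to $(x',u')$ if $\Nc$ has a path from $u$ to $u'$ with label word $\ell(e)$. Thus
\begin{equation}\label{eq:pool}
\Nc'(\sigma)=\{\last\sigma\}\times\bigcup_{\rho:\ \ell(\rho)=\ell(\sigma)}\Nc(\rho),
\end{equation}
where $\rho$ ranges over finite initial runs. For a set $S$ of nodes above $x$, put
\[
S^y=\{u\in U_y\mid(x,u)\in S\},\qquad V(S)=\{y\mid\Ts(y,S^y)\}.
\]
Let $\Ts'(x,S)$ mean that $V(S)$ covers $x$.

(a) Monotonicity is clear. Let $\tau=(x,e,x')$. If $y\in V(S)$ and a run $\pi$ with label word $\ell(e)$ leads from $y$ to $y'$, then $S^y\cdot\pi\subset(S\cdot\tau)^{y'}$. Condition (a) for $\Ts$ therefore gives $V(S)\cdot\ell(e)\subset V(S\cdot\tau)$. Persistence follows from Lemma~\ref{lem:cover}(ii).

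(b) Let $R$ be the set of finite initial runs that pass $\Ts$. It is closed under extension, and $W=[R]$ a.s. Hence $\Diamond W=\bigcup_{\rho\in R}\Diamond[\rho]$ a.s. For $\rho\in R$, take the prefix $\sigma$ provided by Lemma~\ref{lem:cover}(iii). Every run $\rho'$ occurring there belongs to $R$. By \eqref{eq:pool} and monotonicity, its last state belongs to $V(\Nc'(\sigma))$. So $\sigma$ passes $\Ts'$.

(c) Let the runs in $J$ end in $x$, and let $S=\bigcup_{\sigma\in J}\Nc'(\sigma)$ pass $\Ts'$. Let $B$ be the set of label sequences on which $\Pb(W\mid Y)$ vanishes, and put
\[
B^*=\bigcap_{\sigma\in J}\ell(\sigma)^{-1}B.
\]
The required conclusion is $\mu_x(B^*)=0$.

Let $y\in V(S)$. By \eqref{eq:pool}, $S^y=\bigcup_{\rho\in J'}\Nc(\rho)$ for a finite set $J'$ of initial runs ending in $y$, each having the label word of some member of $J$. By (c) for $\Ts$, for $\Pb_y$-almost every $\eta$ there is $\rho\in J'$ with $\rho\eta\in W$. Since $\Pb(W\cap\{Y\in B\})=0$, for almost every $\eta$ this implies $\ell(\rho)\ell(\eta)\notin B$, and hence $\ell(\eta)\notin B^*$. So $\mu_y(B^*)=0$ for all $y\in V(S)$. As $V(S)$ covers $x$, Lemma~\ref{lem:cover}(i) gives $\mu_x(B^*)=0$.

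The bounds follow from the constructions and from the polynomial-time test for covering.
\end{proof}

\subsubsection{Step 4}

A \emph{positive formula} is an expression built from atoms by $\cap$, $\cup$ and the operators $K_i$. Its \emph{length} is the number of occurrences of atoms and operators. The complement of an atom with closed set $F$ is a.s.\ an atom, namely the property of entering a state from which $F$ is unreachable.

For instance, $\{Z_0\in Q'\}$ is an atom of $G^\#$ for every $Q'\subset Q$. The positive formula
\[
\{Z_0\notin Q'\}\cup K_n\cdots K_1\{Z_0\in Q''\}
\]
says that a bygone state in $Q'$ leads to nested certainty of $Q''$. If the atom $W$ records a fault, then $W^c\cup K_1W\cup\dots\cup K_nW$ says that, when the fault occurs, some agent becomes certain of it.

\begin{theorem}\label{thm:main}
Consider a stochastic automaton $G$ with rational probabilities, agents $A_1,\dots,A_n$, and a positive formula $\varphi$ of length $m$.
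\begin{enumerate}[(i)]
\item Whether $\Pb(\varphi)=1$ is decidable in time $\|G\|^{O(m)}$.
\item Whether $\Pb(\varphi)=0$ is decidable in space $\|G\|^{O(m)}$, and $\Pb(\varphi)$ is computable in time $2^{\|G\|^{O(m)}}$.
\item Order-$n$ statistical bygone-state opacity is decidable in space $\|G\|^{O(n)}$, and $\Pb(D_n)$ is computable in time $2^{\|G\|^{O(n)}}$. For every fixed $n\ge1$, the opacity problem is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
The complement $W$ of $\varphi$ is a.s.\ an expression of length $m$ built from atoms by $\cap$, $\cup$ and the $\Diamond_i$. By induction using Theorem~\ref{thm:cert}, it has a certifier $(\Nc,\Ts)$ whose size, construction time and test time are $\|G\|^{O(m)}$.

(i) Compute by graph search the set $S_x$ of reachable nodes in each $U_x$. We claim that
\[
\Pb(W)>0\iff\Ts(x,S_x)\text{ holds for some }x.
\]
Completeness and monotonicity give the forward implication. Conversely, $S_x$ is the union of finitely many sets $\Nc(\sigma)$. If it passes the test, then pooled soundness gives $\Pb(W\mid[\sigma])>0$ for one of these runs $\sigma$.

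(ii) The pairs $(\last\sigma,\Nc(\sigma))$, along the prefixes of the random run, form a finite Markov chain. Its states have descriptions of size $\|G\|^{O(m)}$. The pairs that pass $\Ts$ form a closed set, and $\Pb(W)$ is the probability of reaching it. Thus $\Pb(W)=1$ if and only if this set is reachable from every reachable pair. By Savitch's theorem, this can be checked in the stated space. Solving the linear system for the reachability probabilities gives the time bound.

(iii) Almost surely $Z_0\in Z_1$. Hence, a.s.,
\[
D_n^c=\Diamond_n\cdots\Diamond_2\bigcup_{z\in Q}\big(\{Z_0\ne z\}\cap\Diamond_1\{Z_0=z\}\big).
\]
Sizes and test times add under unions. So the union has a certifier over $G^\#$ of polynomial size and test time, and $D_n^c$ has one with bounds $\|G\|^{O(n)}$. The upper bounds follow as in (ii).

For hardness, we reduce from universality of a nondeterministic finite automaton $\mathcal A$ over $\{a,b\}$, which is $\PSPACE$-complete \cite{MS72}. Let $G$ consist of two copies of $\mathcal A$, a state $x_*$ with loops $a$ and $b$, and sinks $f_0,f_1,f_2$ with loops $c$. The initial states are $x_*$ and those of the copies. Add a $c$-transition from $x_*$ to $f_0$. In copy $j\in\{1,2\}$, add a $c$-transition from each final state to $f_j$, and a $d$-transition from every state to $f_j$. Choose any positive probabilities, and let all agents observe all events. Then $D_n=D_1$ a.s.

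Almost surely the run is marked and reaches a sink. There are countably many such runs, each of positive probability. So $Z_1$ is the set of marked states of those among them that have the observed label sequence. A run in one copy has a twin in the other copy, and hence has $|Z_1|>1$. A run from $x_*$ has events $wc^\omega$ apart from the mark, where $w\in\{a,b\}^*$. It has $|Z_1|>1$ if and only if $\mathcal A$ accepts $w$. Thus $G$ is opaque if and only if $\mathcal A$ is universal.
\end{proof}

\subsection{Dependence on the probabilities}

Now fix only the finite-state automaton $G$ and the labeling functions. Let $\Delta$ be the set of all real choices of $p$. Omitting one transition at each state identifies $\Delta$ with an open convex subset of a Euclidean space. A subset of $\Delta$ is \emph{algebraic} if it is the common zero set in $\Delta$ of finitely many polynomials. Finite unions and intersections of algebraic sets are algebraic, and a proper algebraic subset has Lebesgue measure zero.

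By Theorem~\ref{thm:kripke}, it is enough to understand how the relations $\frown_i$ of $G^\#$ depend on $p$. Let $N$ be the number of states of $G^\#$, and put $L=N4^N$.

\begin{lemma}\label{lem:alg}
For each agent, there are at most $L^2$ finite systems of polynomial equations in $p$, of degree at most $2NL+N^2$, with the following property. For any states $x,y$ of $G^\#$, the set $\{p\in\Delta\mid x\frown y\}$ is the union of the solution sets of some of these systems.
\end{lemma}

\begin{proof}
Consider the Markov chain on the $L$ triples $(v,S,S')$, where $v$ is a state of $G^\#$ and $S,S'$ are sets of states. It moves to $(v',S\cdot a,S'\cdot a)$ with probability $M(a)(v,v')$, emitting $(S,S',a)$. Its graph does not depend on $p$. For a recurrent class $C$, let $\pi_C$ be its stationary distribution and $\lambda_C$ the corresponding distribution of the emitted sequence.

We claim that $x\frown y$ if and only if $\lambda_C=\lambda_{C'}$ for some class $C$ reachable from $(x,\{x\},\{y\})$ and some class $C'$ reachable from $(y,\{x\},\{y\})$.

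From these two starting points, the emitted sequence is one and the same function of the label sequence, which has distribution $\mu_x$ or $\mu_y$, respectively. By the ergodic theorem, the frequencies of finite emitted blocks converge a.s.\ to their stationary probabilities in the class entered. If $\lambda_C\ne\lambda_{C'}$ for all pairs as above, these frequencies separate $\mu_x$ from $\mu_y$.

Conversely, suppose $\lambda_C=\lambda_{C'}$. Choose $S,S'$ with $\xi=\pi_C(\cdot,S,S')\ne0$, and put $\zeta=\pi_{C'}(\cdot,S,S')$. Then $\mu_\xi=\mu_\zeta$. Reachability of the two classes gives $\supp\xi\subset S$, $\supp\zeta\subset S'$, and a word $w$ with $S=\{x\}\cdot w$ and $S'=\{y\}\cdot w$. Hence both $\mu_x$ and $\mu_y$ dominate a positive multiple of the nonzero measure $B\mapsto\mu_\xi(w^{-1}B)$. This proves the claim.

The equality $\lambda_C=\lambda_{C'}$ is equivalent to the finite system
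\[
\big(\pi_C(\cdot,S,S')-\pi_{C'}(\cdot,S,S')\big)M(w)\one=0
\qquad\text{for all }S,S'\text{ and }|w|<N.
\]
The transition probabilities of $G^\#$ are affine in $p$. By \eqref{eq:M}, the entries of the $M(a)$ have numerators and a common denominator of degree at most $N$, and the denominator does not vanish on $\Delta$. If $P_C$ is the transition matrix of $C$, then $\pi_C$ is proportional to the vector of diagonal cofactors of $I-P_C$. So $\pi_C$ is a vector of polynomials of degree at most $NL$ divided by their nonvanishing sum. Clearing denominators gives the degree bound. There are at most $L^2$ pairs $(C,C')$.
\end{proof}

\begin{theorem}\label{thm:generic}
Fix a finite-state automaton $G$ and labeling functions $\ell_1,\dots,\ell_n$ as above.
\begin{enumerate}[(i)]
\item The Kripke structure $(\Omega,\approx_1,\dots,\approx_n)$ of $G^\#$ is the same for all $p$ outside a proper algebraic subset of $\Delta$.
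\item The set of $p$ for which $G$ is order-$n$ statistically bygone-state opaque is algebraic. In particular, it is all of $\Delta$ or has measure zero.
\item For every fixed $n\ge1$, deciding whether this set is all of $\Delta$ is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For each agent, and each system of Lemma~\ref{lem:alg} that does not hold identically, choose one nonzero polynomial of the system. Let $f$ be the product of these polynomials. It is nonzero and has degree at most $d=nL^2(2NL+N^2)$. If $f(p)\ne0$, then $p$ satisfies only the systems that hold identically. So the relations $\frown_i$ at $p$ are contained in those at every point of $\Delta$. In particular, they are the same for all such $p$.

(ii) By Theorem~\ref{thm:kripke} and Fact~\ref{fact:fair}, opacity holds if and only if every $\omega_n\in\Omega$ begins a chain of fair runs
\[
\omega_n\approx_n\omega_{n-1}\approx_{n-1}\cdots\approx_2\omega_1\approx_1\omega_0,
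\qquad Z_0(\omega_1)\ne Z_0(\omega_0).
\]
This condition is preserved when the relations $\frown_i$ are enlarged. Hence the opaque set is the union, over the opaque points $p_0$, of the sets of $p$ whose relations contain those of $p_0$. There are only finitely many such sets, and each is algebraic by Lemma~\ref{lem:alg}.

(iii) By the preceding arguments, opacity at one point with $f(p)\ne0$ implies opacity on all of $\Delta$. Let each free coordinate range over the $d+1$ values $j/(|\delta|(d+1))$, $1\le j\le d+1$. This grid lies in $\Delta$, and $f$ cannot vanish on all of it. Its points have descriptions of polynomial length. We therefore enumerate them and apply Theorem~\ref{thm:main}(iii) to each, in polynomial space. Hardness holds because the reduction in that theorem works for every $p$.
\end{proof}

\begin{example}\label{ex:coins}
Let $Q=Q_0=\{1,2,3\}$, with the uniform initial distribution. Give each state four loops, with events $(u,v)\in\{0,1\}^2$. Agent $A_1$ observes $u$ and agent $A_2$ observes $v$. Every set-valued estimate of $A_1$ equals $Q$, so $G$ is order-$2$ bygone-state opaque in the sense of \cite{Z26}.

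Let $a_x$ and $b_x$ be the probabilities of $u=1$ and of $v=1$ in state $x$. Then $x\frown_1y$ if and only if $a_x=a_y$, and $x\frown_2y$ if and only if $b_x=b_y$. Statistical opacity of order $2$ holds exactly when, for every $x$, there are $y\ne z$ with $b_x=b_y$ and $a_y=a_z$. This is a proper algebraic condition.

For $a=(1/2,1/2,1/3)$ and $b=(1/2,1/3,1/3)$, agent $A_1$ identifies state $3$. In that state $Z_2=\{\{1,2\},\{3\}\}$, and $G$ is opaque. After an arbitrarily small change of $b_3$, this estimate becomes $\{\{3\}\}$, and $\Pb(D_2)=1/3$.
\end{example}

\begin{example}\label{ex:fair}
The restriction to fair runs in Theorem~\ref{thm:kripke} cannot be dropped. Take states $s,1,2,3,4$ with loops and agents as in Example~\ref{ex:coins}, and let $Q_0=\{s,3,4\}$. Add transitions from $s$ to $1$ and to $2$. Let $a_2=a_4$ and $b_1=b_3$, with no other equalities among $a_1,\dots,a_4$ or among $b_1,\dots,b_4$. Then $3\frown_2s\frown_14$.

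Every fair run from $3$ is equivalent for $A_2$ to the unfair run that has the same events and stays in $s$. The latter is equivalent for $A_1$ to a fair run from $4$. Nevertheless, from state $3$, agent $A_2$ a.s.\ becomes certain that the run ends in $1$ or $3$. On such runs, $A_1$ a.s.\ becomes certain that the run did not start in $4$. So chains through arbitrary runs give the wrong answer already at order $2$.
\end{example}

\section{Conclusion}

For finite stochastic automata with public probabilities, we showed that nested limit certainty about regular properties is almost surely knowledge in a Kripke structure determined by the confusable pairs of states. This gives one precise instance of the connection between high-order estimation and epistemic logic raised in \cite{Z26}. Certifiers turn it into algorithms whose complexity classes, for fixed positive formulas and for opacity of a fixed order, are those of a single agent. For formulas with negations between the certainty operators, we proved decidability but no tight bound. Our algorithms concern confidence tending to $1$ and do not decide questions about a fixed threshold below $1$.

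\begin{thebibliography}{99}

\bibitem{BHL16} N.~Bertrand, S.~Haddad, and E.~Lefaucheux. Accurate approximate diagnosability of stochastic systems. In \emph{LATA}, 2016.

\bibitem{BMM24} L.~Bozzelli, B.~Maubert, and A.~Murano. On the complexity of model checking knowledge and time. \emph{ACM Transactions on Computational Logic}, 2024.

\bibitem{CK14} T.~Chen and S.~Kiefer. On the total variation distance of labelled Markov chains. In \emph{CSL-LICS}, 2014. arXiv:1405.2852.

\bibitem{CL10} M.~Cohen and A.~Lomuscio. Non-elementary speed up for model checking synchronous perfect recall. In \emph{ECAI}, 2010.

\bibitem{CMLY24} B.~Cui, Z.~Ma, S.~Li, and X.~Yin. On epistemic properties in discrete-event systems: A uniform framework and its applications. arXiv:2409.06588, 2024.

\bibitem{CYLG22} B.~Cui, X.~Yin, S.~Li, and A.~Giua. You don't know what I know: On notion of high-order opacity in discrete-event systems. arXiv:2203.17051, 2022.

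\bibitem{DK22} O.~Darwin and S.~Kiefer. On the sequential probability ratio test in hidden Markov models. In \emph{CONCUR}, 2022. arXiv:2207.14088.

\bibitem{K18} S.~Kiefer. On computing the total variation distance of hidden Markov models. In \emph{ICALP}, 2018.

\bibitem{M66} R.~McNaughton. Testing and generating infinite sequences by a finite automaton. \emph{Information and Control}, 9:521--530, 1966.

\bibitem{MS72} A.~R.~Meyer and L.~J.~Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In \emph{13th Annual Symposium on Switching and Automata Theory}, 1972.

\bibitem{VV06} D.~Varacca and H.~V\"olzer. Temporal logics and model checking for fairly correct systems. In \emph{LICS}, 2006.

\bibitem{Z26} K.~Zhang. Order-2 bygone-state opacity of labeled finite-state automata. arXiv:2606.26503, 2026.

\bibitem{ZG20} K.~Zhang and A.~Giua. On detectability of labeled Petri nets and finite automata. \emph{Discrete Event Dynamic Systems}, 30:465--497, 2020.

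\bibitem{ZHGS24} K.~Zhang, X.~Han, A.~Giua, and C.~Seatzu. High-order observers and high-order state-estimation-based properties of discrete-event systems. arXiv:2408.06141, 2024.

\end{thebibliography}

\end{document}
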